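# Optimal Data Deletion for Linear Regression over the Whole Run of Noisy Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Wang and Cheng (2024) asked which training point can be deleted with the least effect on the distribution of a linear regression model, and gave a rule for one point and one noisy gradient step. We determine the optimal worst-case membership advantage, up to universal constants, for any number of points and steps. Consider $n$ points in dimension $d$, and let $R^2$ be the initial loss in units of the injected noise. The best deletion of $k$ points has worst-case advantage of order
$$\min\Big\{1,\ \frac{\sqrt{k(k+d)(d+R^2)}}{n-k}\Big\}.$$
This rate involves neither the training time nor the condition number, and it requires no clipping, projection or regularization. If one deleted set must serve all stopping times, the rate gains a term $R\sqrt d\log(2d)/(n-k)$. This term is necessary, and a deterministic algorithm attains it. We also find the optimal rates under a leverage bound, and give an upper bound for minibatch SGD with non-quadratic losses.

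## 1 INTRODUCTION

Training data is costly to store and process, and keeping personal records carries legal obligations. A learner therefore has reason to discard points that the model does not need. When training is randomized, there is a demanding way to say that points are not needed: no test applied to the trained model should reveal whether they were used.

Xia, Wang and Cheng (2024) formalized this as the *perfect deleted point* problem. Their main result, Lemmas 3 and 4 of their paper, expresses the membership advantage of one point after one step through a signal-to-noise ratio. It does not say whether a good point exists. They leave the whole training process and more general regression tasks as future work. This leads to our question:

> *How many points can be deleted from an arbitrary dataset without a detectable change in the model, however long we train?*

Sections 2 and 3 review earlier work and set up the problem. Section 4 gives the algorithm and the main theorem. Section 5 treats training loss, privacy and minibatches. Section 6 constructs the datasets behind the lower bounds, and Section 7 concludes. Proofs are in the appendices.

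**Our Contributions:**

1. A signal-to-noise ratio that controls every test, for any deleted set and any number of steps (Lemma 2).
2. Matching upper and lower bounds on the advantage of the best deleted set, for every $1\le k<n$ (Theorem 1).
3. A deterministic deletion order that serves all stopping times, noise levels and admissible step sizes at once (Algorithm 1).
4. An upper bound for minibatch SGD and non-quadratic losses in which the number of steps $T$ enters only through $\sqrt{\log T}$ and the largest expected training loss (Theorem 2).

## 2 RELATED LITERATURE

**Noisy gradient descent.** Composition gives advantage bounds that grow like $\sqrt T$. Following Feldman et al. (2018), bounds that stay finite were obtained under strong convexity (Chourasia et al., 2021) or on a bounded domain (Altschuler and Talwar, 2022), and were sharpened by Bok et al. (2024). They depend on a uniform gradient sensitivity and on the curvature or the diameter. Unconstrained least squares has no such sensitivity bound, and its curvature can be arbitrarily small.

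**Data deletion.** Wang (2019) bounds the per-instance privacy of a regression posterior sample by leverage scores and leave-one-out residuals. This is an equilibrium, one-point counterpart of our Lemma 2. Sepahvand et al. (2025) relate per-instance privacy to the difficulty of unlearning.

The closest finite-time result we know is by Benarroch, Atif and Cappé (2026), who certify the removal of a given point or group from noisy ridge regression. They propagate per-step sensitivities with a scalar contraction factor. When that factor is $1$, their bound at fixed noise grows at least like $\sqrt T$. Hanneke et al. (2025) let the learner choose the subset, as we do, but measure the loss of the empirical risk minimizer. None of these works determines how indistinguishable the best deletion can be.

**Subset selection.** Lemma 4 is a variant of the upper barrier argument of Batson, Spielman and Srivastava (2012). The dyadic decomposition in Lemma 3 and the Hilbert-type matrix in Section 6 adapt the Rademacher–Menshov inequality and the classical example showing that it is sharp (see Kashin and Saakyan, 1989). We use two rounding theorems.

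**Fact 1** (Kyng, Luh and Song, 2020, Theorem 1.4). Let $\xi_i$ be independent scalar random variables with finite support, and let $u_i$ be vectors. For some outcome,
$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)u_iu_i^\top\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i^\top)^2\Big\|^{1/2}.$$

**Fact 2** (Bansal et al., 2018). Let $a_1,\dots,a_n$ have Euclidean norm at most $1$, and let $\chi^0\in[-1,1]^n$. There is a random $\chi\in\{\pm1\}^n$ such that $Y=\sum_i(\chi_i-\chi_i^0)a_i$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{C\|\theta\|^2}$ for all $\theta$, with $C$ universal.

**Membership inference attack.** The advantage of a test is its power minus its Type I error (Yeom et al., 2018). Its maximum over all tests is the total variation distance.

**Fact 3** (Devroye, Mehrabian and Reddad, 2018). Let $\Sigma_1,\Sigma_2\succ0$, and let $\omega$ be the vector of eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$. The total variation distance between $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$ is at least each of
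$$\tfrac1{200}\min\{1,\|\omega\|\},\qquad \tfrac15\min\{1,\|\mu_1-\mu_2\|/\|\Sigma_1\|^{1/2}\}.$$

For equal means, the first bound is their Theorem 1.1, with constant $1/100$. Subtracting two independent samples removes the means and loses a factor $2$. The second bound is their Theorem 1.3, after projecting on $\mu_1-\mu_2$.

## 3 PROBLEM SETUP

### 3.1 Perfect deleted set problem

The original dataset $D_0$ consists of $n$ points $v_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$, with repetitions allowed. For $S\subset[n]$ of size $k<n$, the deleted dataset $D_S$ omits the points indexed by $S$. Let $w_T$ and $w_T^S$ be the weights after $T\ge1$ steps on $D_0$ and on $D_S$.

**Definition 1** (Membership advantage of a set). $\operatorname{Adv}_T(S)$ is the total variation distance between the laws of $w_T$ and $w_T^S$.

If $T$ is known, a perfect deleted set of size $k$ minimizes $\operatorname{Adv}_T(S)$. If $T$ is not known at the time of deletion, it minimizes $\sup_T\operatorname{Adv}_T(S)$. In both cases only the final model is released.

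### 3.2 Assumptions

1. As in Xia et al., $l(w;v_i)=(y_i-\langle w,x_i\rangle)^2$, and $L(w;D)$ is the average loss on $D$. Both runs start at the same fixed $w_0$ and follow
$$w_{t+1}=w_t-\gamma\big(\nabla L(w_t;D)+\eta_t\big),\qquad \eta_t\sim N(0,\sigma^2I)\text{ independent}.$$
2. The step size satisfies the usual condition $2\gamma\|A\|\le1$, where $A=\frac1n\sum_ix_ix_i^\top$.

Put $L_0=L(w_0;D_0)$. For fixed $\gamma,\sigma>0$ and $w_0$, let $\mathcal D(n,d,R,\lambda)$ be the class of such datasets with
$$L_0\le R^2\gamma\sigma^2,\qquad x_i^\top A^+x_i+\frac{l(w_0;v_i)}{L_0}\le\lambda\quad\text{for all }i,$$
where $0/0=0$. We call the last quantity the *leverage* of $v_i$. It never exceeds $2n$, so a large $\lambda$ imposes no restriction.

## 4 KEY THEORETICAL RESULTS

### 4.1 Notations

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

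On $\ker A$ both runs perform the same random walk, independently of the other coordinates. We therefore restrict to the range of $A$ and treat $A$ as invertible. This can only decrease $d$. Put
$$b=\tfrac1n\sum_iy_ix_i,\qquad H=2\gamma A,\qquad z_i=A^{-1/2}x_i,\qquad r_i(w)=y_i-\langle w,x_i\rangle,\qquad m_t=\mathbb Ew_t.$$
Write $A_S,b_S,H_S,m_t^S$ for the corresponding objects of $D_S$. Unrolling the update gives
$$w_T\sim N\big(m_T,\gamma^2\sigma^2\nu(H)\big),\qquad \nu(h)=\sum_{s=0}^{T-1}(1-h)^{2s},\tag{1}$$
and likewise for $D_S$. The relative changes in curvature and gradient are
$$E_S=A^{-1/2}A_SA^{-1/2}-I=\frac1{n-k}\sum_{i\in S}(I-z_iz_i^\top),\tag{2}$$
$$g_S(w)=\tfrac12A^{-1/2}\big(\nabla L(w;D_S)-\nabla L(w;D_0)\big)=\frac1{n-k}\Big(\sum_{i\in S}r_i(w)z_i-\frac kn\sum_{i=1}^nr_i(w)z_i\Big).\tag{3}$$

**Definition 2** (Signal-to-noise ratio after $T$ steps). Let $\hat w_0=w_0$ and $\hat w_t=(t+1)m_t-tm_{t-1}$ for $t\ge1$. Set
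$$\operatorname{snr}_T(S)=\|E_S\|_F+\Big(\frac1{\gamma\sigma^2T}\sum_{t=0}^{T-1}\|g_S(\hat w_t)\|^2\Big)^{1/2}.$$

### 4.2 Strategy to find a deleted set

The one-step formula of Xia et al. needs a correction, which we record first.

**Lemma 1** (One step). At Type I error $\alpha$, the largest advantage after one step is $1-\alpha-\Phi(\Phi^{-1}(1-\alpha)-d_S)$, where
$$d_S=\frac{\|\nabla L(w_0;D_S)-\nabla L(w_0;D_0)\|}{\sigma}=\frac{2\big\|\sum_{i\in S}(r_i(w_0)x_i-b+Aw_0)\big\|}{(n-k)\sigma}.$$

*Proof.* Both laws have covariance $\gamma^2\sigma^2I$, and their means are $\gamma\sigma d_S$ apart. Apply the Neyman–Pearson lemma. ∎

Equation (18) of Xia et al. uses the power in place of the Type II error, so their formula gives $|1-2\alpha|$ for identical laws. The correct target is $d_S=0$, rather than $2\Phi^{-1}(1-\alpha)$. The denominator in their Lemma 4 should also be $(n-1)\sigma/2$.

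For many steps, composition would sum the squared gradient changes. The next lemma shows that their *average* suffices, once they are whitened and evaluated at the extrapolated points $\hat w_t$.

**Lemma 2** (Any number of steps). For all $S$ and $T$,
$$\operatorname{Adv}_T(S)\le3\operatorname{snr}_T(S).$$
If $\operatorname{snr}_T(S)\le1/3$, the map $w\mapsto(\gamma\sigma)^{-1}\nu(H)^{-1/2}(w-m_T)$ sends the two laws to $N(0,I)$ and $N(\mu,\Sigma)$, where $\frac12I\preceq\Sigma\preceq2I$ and $\|\mu\|+\|\Sigma-I\|_F\lesssim\operatorname{snr}_T(S)$.

*Proof.* See Appendix A.1.

By (3), we should delete points whose residuals stay small along the path. The whole infinite path can be summarized by one short vector per point.

**Lemma 3** (Summary of the training path). For all $t$, $L(\hat w_t;D_0)\le L_0$. Let $J=\lceil\log_2(d+1)\rceil+1$. There are vectors $\zeta_i$ of dimension $O(d)$, depending only on $D_0$ and $w_0$, such that
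$$\frac1n\sum_i\zeta_i\zeta_i^\top\preceq I,\qquad\frac1n\sum_i\|\zeta_i\|^2\le9J^2,$$
and, for every $S$,
$$\sup_t\sum_{i\in S}l(\hat w_t;v_i)\le2L_0\Big\|\sum_{i\in S}\zeta_i\zeta_i^\top\Big\|.$$

*Proof.* See Appendix A.2, where the $\zeta_i$ are given explicitly.

**Algorithm 1: Find a Deletion Order**

*Input:* two families $(a_i^{(j)})_{i\le n}$, $j=1,2$, with $B_j=\frac1n\sum_ia_i^{(j)}a_i^{(j)\top}\preceq I$, and numbers $\tau_j\ge\max\{1,\operatorname{tr}B_j\}$. The default input is $(z_i)$ and $(\zeta_i)$, with $\tau_1=d$ and $\tau_2=9J^2$.

Set $S_0=\varnothing$. For $k=1,\dots,\lfloor n/2\rfloor$:

1. For $j=1,2$, compute $N_j=\big(20(k+\tau_j)I-\sum_{i\in S_{k-1}}a_i^{(j)}a_i^{(j)\top}\big)^{-1}$.
2. Take the first $i\notin S_{k-1}$ such that, for both $j$,
$$a_i^{(j)\top}N_ja_i^{(j)}\le\tfrac12,\qquad\|N_ja_i^{(j)}\|^2\le10\operatorname{tr}(B_jN_j^2).$$
3. Output $S_k=S_{k-1}\cup\{i\}$.

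With the default input, preprocessing consists of two eigendecompositions in dimension $O(d)$ and the associated matrix products. Each deletion then costs $O(nd^2)$ arithmetic operations. No model is trained.

**Lemma 4** (Selection). Step 2 always succeeds, and $\big\|\sum_{i\in S_k}a_i^{(j)}a_i^{(j)\top}\big\|\le20(k+\tau_j)$ for $j=1,2$.

*Proof.* See Appendix A.3.

### 4.3 Optimal membership advantage

Define
$$\Gamma_k=\min\big\{\sqrt{k(k+d)},\ \sqrt{k\lambda},\ \lambda\sqrt d\big\},\qquad\mathcal E_1=\frac{\Gamma_k\sqrt{d+R^2}}{n-k},\qquad\mathcal E_2=\frac{R\sqrt d\,\log(2d)}{n-k}.$$

**Theorem 1** (Main result). Let $1\le k<n$, $d\ge1$, $R\ge0$ and $\lambda\ge\max\{d,80\}$. With $D_0$ ranging over $\mathcal D(n,d,R,\lambda)$,
$$\sup_{D_0}\ \sup_T\ \min_{|S|=k}\operatorname{Adv}_T(S)\asymp\min\{1,\mathcal E_1\},\tag{4}$$
$$\sup_{D_0}\ \min_{|S|=k}\ \sup_T\operatorname{Adv}_T(S)\asymp\min\{1,\mathcal E_1+\mathcal E_2\}.\tag{5}$$
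The upper bounds also hold for $\min\{1,\operatorname{snr}_T(S)\}$. For all $k\le n/2$ simultaneously, the sets of Algorithm 1 satisfy the upper bound in (5) with $\sqrt{k(k+d)}$ in place of $\Gamma_k$.

*Proof.* See Appendix A.4 for the upper bounds and Appendix C for the lower bounds.

Algorithm 1 is therefore minimax optimal when leverage is unrestricted. Three special cases describe the theorem.

- **One point.** Below the trivial cap of $1$, the worst-case advantage of the perfect deleted point has order $(d+R\sqrt d)/n$ for known $T$. For unknown $T$ it has order $(d+R\sqrt d\log(2d))/n$.
- **A fixed fraction.** For $d\le k\le n/2$ and unrestricted leverage, both rates are $\min\{1,(k/n)\sqrt{d+R^2}\}$. For large $n$, the fraction that can always be deleted at a small advantage $\varepsilon$ thus has order $\varepsilon/\sqrt{d+R^2}$.
- **Almost all points.** Under a leverage bound it suffices to *keep* $O(\lambda\sqrt{d(d+R^2)}/\varepsilon)$ unweighted points, whatever $n$ and $T$ are. For small $\varepsilon$ and large $n$, this order is necessary.

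## 5 MAIN INSIGHTS

### 5.1 Training loss after deletion

**Lemma 5** (Change of empirical risk). If $\operatorname{snr}_T(S)\le1/3$, then
$$\Big|\sqrt{\mathbb EL(w_T^S;D_0)}-\sqrt{\mathbb EL(w_T;D_0)}\Big|\lesssim\sqrt\gamma\,\sigma\operatorname{snr}_T(S).$$

*Proof.* See Appendix B.1.

Both losses are measured on the original dataset, so the guarantee includes the deleted points.

### 5.2 Privacy budget after deletion

**Lemma 6** (Upper bound on the privacy budget). Suppose $\operatorname{snr}_T(S)\le1/3$ and $0<\delta<1$. There is $\epsilon\lesssim\operatorname{snr}_T(S)\log(2/\delta)$ such that
$$\Pr[w_T\in F]\le e^\epsilon\Pr[w_T^S\in F]+\delta$$
for all measurable $F$. The same holds with the two runs exchanged.

*Proof.* See Appendix B.2.

This is a per-instance guarantee for the pair $(D_0,D_S)$. It does not assert that the selection of $S$ is itself differentially private.

### 5.3 Minibatches and other regression losses

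In this subsection, let $l(w;v_i)=\phi_i(\langle w,x_i\rangle)$. Assume that $\phi_i\ge0$ is differentiable and that all difference quotients of $\phi_i'$ lie in $[2\kappa,2]$, for some $\kappa>0$. Expectile regression is an example. Each step averages the gradients of $B$ points drawn uniformly with replacement from the dataset in use. The value $B=\infty$ denotes the full gradient.

**Theorem 2** (Noisy minibatch SGD). Suppose $4\gamma\max_i\|x_i\|^2\le1$ and $k+d\le n/120$. Fix $T$, and let $\bar L=\max_{t<T}\mathbb EL(w_t;D_0)$. Some $S$ of size $k$ satisfies
$$\operatorname{Adv}_T(S)^2\lesssim\frac{\bar L\log(2T)}{\gamma\sigma^2}\Big(\frac{k(k+d)}{\kappa n^2}+\frac k{Bn}\Big).$$

*Proof.* See Appendix B.3.

For full-gradient least squares, (1) gives $\bar L\le\gamma\sigma^2(R^2+d/2)$. Theorem 2 then recovers the unrestricted rate in (4) up to a factor $\sqrt{\log(2T)}$. We do not claim that Theorem 2 is sharp.

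## 6 SYNTHETIC DATASETS

Three explicit families prove the lower bounds. We take $w_0=0$, which loses nothing after shifting labels. Let $\mathbf e_a$ be the coordinate vectors. Appendix C reduces the problem to $k\le n/2$, $d\le n$ and $\lambda\ge80d$, and rescales the first two families.

**Dataset I** (for $k\le d/8$). Divide the $n$ points as evenly as possible among the types $(\mathbf e_a,1)$, $a\in[d]$. A small deleted set cannot be spread over all coordinates.

**Dataset II** (for $k\ge d$). Put
$$K=\lceil20k/\lambda\rceil,\qquad q=\min\{K,d\},\qquad M=\lceil K/q\rceil,\qquad g=\lfloor d/q\rfloor.$$
Take $g$ disjoint blocks of $q$ coordinates. For each pair $a\le a'$ within a block, form the type $(\mathbf e_a+\mathbf e_{a'},\mathbf 1\{a=a'\})$. Repeat each type $r$ times, where
$$p:=kr/n\in[M-\tfrac34,M-\tfrac14].$$
Such an integer $r$ exists because $k/n\le1/2$. Fill the remaining positions with $(0,0)$. Proportional deletion would remove $p$ copies of each type, but $p$ is at distance at least $1/4$ from every integer.

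**Dataset III** (for unknown $T$). For a small $\varepsilon>0$ and $a,l\in[d]$, put
$$U_{al}=\frac1{d\sin(\pi(a-l+\frac12)/d)},\qquad h_l=\varepsilon^{2(d+1-l)},\qquad\Lambda=\operatorname{diag}(h_l),\qquad u=(\sqrt d,1,\dots,1)^\top.$$
Divide the points as evenly as possible among $d$ types. Type $a$ has $n_a$ copies of
$$x=\sqrt{\frac n{2\gamma n_a}}\,\Lambda^{1/2}U^\top\mathbf e_a,\qquad y=\beta\sqrt{\frac n{n_a}}\,(Uu)_a,\qquad\text{where }\beta^2=\frac{R^2\gamma\sigma^2}{\|u\|^2}.$$
Training fits these features one at a time. Every small set of points has a large residual at some stage, although that stage depends on the set.

## 7 CONCLUSION

We have determined, up to constants, the worst-case advantage of the perfect deleted set for noisy gradient descent on least squares. It stays bounded over arbitrarily long training, and not knowing the stopping time costs exactly the additional term $\mathcal E_2$. Our proof in the intermediate range $\Gamma_k=\sqrt{k\lambda}$ uses Fact 1 and gives existence only. The sharp rate for minibatch training and for general convex losses remains open.

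## References

- J. Altschuler and K. Talwar (2022). Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. arXiv:2205.13710.
- N. Bansal, D. Dadush, S. Garg and S. Lovett (2018). The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC; arXiv:1708.01079.
- J. Batson, D. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- H. Benarroch, J. Atif and O. Cappé (2026). Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602.
- J. Bok, W. Su and J. Altschuler (2024). Shifted interpolation for differential privacy. ICML.
- R. Chourasia, J. Ye and R. Shokri (2021). Differential privacy dynamics of Langevin diffusion and noisy gradient descent. arXiv:2102.05855.
- L. Devroye, A. Mehrabian and T. Reddad (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.
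- V. Feldman, I. Mironov, K. Talwar and A. Thakurta (2018). Privacy amplification by iteration. FOCS.
- S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff (2025). Data selection for ERMs. COLT; arXiv:2504.14572.
- B. Kashin and A. Saakyan (1989). *Orthogonal Series*. AMS.
- R. Kyng, K. Luh and Z. Song (2020). Four deviations suffice for rank 1 matrices. arXiv:1901.06731.
- N. M. Sepahvand et al. (2025). Leveraging per-instance privacy for machine unlearning. arXiv:2505.18786.
- Y.-X. Wang (2019). Per-instance differential privacy. *J. Privacy and Confidentiality* 9.
- Z. Xia, C.-H. Wang and G. Cheng (2024). Data deletion for linear regression with noisy SGD. arXiv:2410.09311.
- S. Yeom, I. Giacomelli, M. Fredrikson and S. Jha (2018). Privacy risk in machine learning: analyzing the connection to overfitting. CSF.

## A Proofs for Section 4

### A.1 Proof of Lemma 2

We may assume $\operatorname{snr}_T(S)\le1/3$. Then $\frac23H\preceq H_S\preceq\frac43H$, so all eigenvalues below lie in $(0,4/3]$.

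For such an $h$, put $q=|1-h|$. Then $1-q^2=h(2-h)$ and $2q\le2-h$. Conditioning a geometric variable to be less than $T$ lowers its mean, so
$$\sum_{s<T}sq^{2s}\le\nu(h)\frac{q^2}{h(2-h)}.\tag{6}$$

**Covariances.** By (6), $h|\nu'(h)|/\nu(h)\le2q/(2-h)\le1$. Hence $\log\nu$ is $1$-Lipschitz as a function of $\log h$. Applying the increasing map $x\mapsto2\sinh(x/2)$ gives
$$\frac{|\nu(h)-\nu(h')|}{\sqrt{\nu(h)\nu(h')}}\le\frac{|h-h'|}{\sqrt{hh'}}.\tag{7}$$

For $\theta\in[0,1]$, let $H_\theta=H+\theta(H_S-H)$ and $V_\theta=\nu(H_\theta)$. Work in an eigenbasis of $H_\theta$, with eigenvalues $h_i$. Differentiating the polynomial $\nu$ gives
$$(\dot V_\theta)_{ij}=\frac{\nu(h_i)-\nu(h_j)}{h_i-h_j}(H_S-H)_{ij},$$
where the quotient means $\nu'(h_i)$ if $h_i=h_j$. By (7) and $H_\theta\succeq\frac23H$,
$$\|V_\theta^{-1/2}\dot V_\theta V_\theta^{-1/2}\|_F\le\|H_\theta^{-1/2}(H_S-H)H_\theta^{-1/2}\|_F\le\tfrac32\|E_S\|_F.\tag{8}$$

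The $\theta$-derivative of the log-density of $N(0,V_\theta)$ has mean zero, and its variance is half the square of the left side of (8). Integrate the derivative of the density and apply Cauchy–Schwarz. The total variation distance between $N(0,V_0)$ and $N(0,V_1)$ is then at most $\frac3{4\sqrt2}\|E_S\|_F$.

Since (8) is at most $1/2$, we also have $e^{-1/2}V_0\preceq V_\theta\preceq e^{1/2}V_0$. Integrating (8) now gives the assertions about $\Sigma=V_0^{-1/2}V_1V_0^{-1/2}$.

**Means.** The difference $e_t=m_t^S-m_t$ satisfies $e_0=0$ and
$$e_{t+1}=(I-H_S)e_t+H_S^{1/2}f_t,\qquad f_t=-\sqrt{2\gamma}\,H_S^{-1/2}H^{1/2}g_S(m_t).$$
Define $\hat f_t$ in the same way from $\hat w_t$. Then $\|\hat f_t\|^2\le3\gamma\|g_S(\hat w_t)\|^2$. Since $g_S$ is affine, $(t+1)f_t=\sum_{j\le t}\hat f_j$.

Fix an eigenvector of $H_S$ with eigenvalue $h$, and use the same letters for the coordinates along it. Put $\rho^2=\frac1T\sum_{t<T}\hat f_t^2$. Cauchy–Schwarz and Hardy's inequality for running averages give, respectively,
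$$\max_{t<T}\frac{t+1}T|f_t|\le\rho,\qquad\sum_{t<T}f_t^2\le4T\rho^2.$$
With $s=T-1-t$, we have
$$e_T=\sqrt h\sum_{t<T}(1-h)^s\Big(\frac{t+1}Tf_t+\frac sTf_t\Big).$$

The square of the first part is at most
$$\rho^2h\Big(\sum_{s<T}q^s\Big)^2\le\rho^2\nu(h)\,\frac{h(1+q)}{1-q}\le\tfrac83\rho^2\nu(h).$$
Indeed, the last fraction equals $2-h$ for $h\le1$, and $h^2/(2-h)$ otherwise. By Cauchy–Schwarz and (6), the square of the second part is at most
$$4T\rho^2h\sum_{s<T}\frac{s^2}{T^2}q^{2s}\le4\rho^2\nu(h)\frac{q^2}{2-h}\le2\rho^2\nu(h).$$

Thus $e_T^2\le10\rho^2\nu(h)$. Summing over an eigenbasis gives
$$\frac{\|\nu(H_S)^{-1/2}e_T\|^2}{\gamma^2\sigma^2}\le\frac{30}{\gamma\sigma^2T}\sum_{t<T}\|g_S(\hat w_t)\|^2.$$
This bounds $\|\mu\|$, because $V_1\preceq2V_0$. Shifting a Gaussian by Mahalanobis distance $x$ changes it by at most $x/\sqrt{2\pi}$ in total variation. Since $\sqrt{30/(2\pi)}<3$, the triangle inequality completes the proof. ∎

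### A.2 Proof of Lemma 3

If $L_0=0$, all residuals along the path vanish, and we take $\zeta_i=0$. Assume $L_0>0$.

Let $X$ be the design matrix. Each step multiplies the residual vector $r(m_t)\in\mathbb R^n$ by $I-\frac{2\gamma}nXX^\top$. Let $0<h_1\le\dots\le h_d\le1$ be the eigenvalues of $H$, and put $h_0=0$. Decompose $r(w_0)=\sum_{j=0}^d\rho_j$ orthogonally, with $\rho_0\in\ker X^\top$ and the other $\rho_j$ along the corresponding left singular vectors of $X$. Then
$$r(\hat w_t)=\sum_jp_t(h_j)\rho_j,\qquad p_0=1,\qquad p_t(h)=(1-h)^{t-1}(1-(t+1)h)\quad(t\ge1).$$

We have $p_1(h)=1-2h$. For $t\ge2$, the function $p_t$ decreases from $1$ to a value in $[-1,0]$ at $h=2/(t+1)$, and then increases to $p_t(1)=0$. So $|p_t|\le1$ on $[0,1]$, which gives $L(\hat w_t;D_0)\le L_0$.

Moreover, $|p_t(1)|$ plus the total variation of $p_t$ on $[0,1]$ is at most $3$. By summation by parts, $r(\hat w_t)$ is a combination of the partial sums $\rho_0+\dots+\rho_j$ whose coefficients have absolute sum at most $3$.

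Pad the sequence $(\rho_j)$ with zeros to length $2^{J-1}$. Define
$$c_i=3\sqrt J\,\Big(\sum_{j\in\mathcal I}\rho_j(i)\Big)_{\mathcal I},\qquad Q=\frac1n\sum_ic_ic_i^\top,$$
where $\mathcal I$ ranges over the dyadic intervals at all $J$ levels. Orthogonality gives $\operatorname{tr}Q=9J^2L_0$.

Every prefix is a disjoint union of at most $J$ dyadic intervals. Hence $r_i(\hat w_t)=\langle c_i,\theta_t\rangle$ for some $\theta_t$, independent of $i$, with $\|\theta_t\|\le1$. Also $\theta_t^\top Q\theta_t=L(\hat w_t;D_0)\le L_0$.

Set $\zeta_i=(Q+L_0I)^{-1/2}c_i$. These vectors have second moment $Q(Q+L_0I)^{-1}\preceq I$, whose trace is at most $9J^2$. Finally, $r_i(\hat w_t)=\langle\zeta_i,(Q+L_0I)^{1/2}\theta_t\rangle$, and the second vector has squared norm at most $2L_0$. ∎

### A.3 Proof of Lemma 4

Fix a family and drop the index $j$. Let $M_k=\sum_{i\in S_k}a_ia_i^\top$. We prove by induction that
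$$M_k\prec20(k+\tau)I,\qquad\Psi_k:=\operatorname{tr}\big[B(20(k+\tau)I-M_k)^{-1}\big]\le\tfrac1{20}.$$
Both statements hold for $k=0$. At step $k$, the scalar inequality $x^{-1}-(x+20)^{-1}\ge20(x+20)^{-2}$ gives
$$\operatorname{tr}(BN)+20\operatorname{tr}(BN^2)\le\Psi_{k-1}.$$

The averages of $a_i^\top Na_i$ and $\|Na_i\|^2$ over $[n]$ are $\operatorname{tr}(BN)\le1/20$ and $\operatorname{tr}(BN^2)$. By Markov's inequality, each of the four tests in Step 2 rejects at most $n/10$ indices. Fewer than $n/2$ indices have been used, so an admissible index remains.

For its vector $a$, the first test gives $N^{-1}-aa^\top\succ0$. The Sherman–Morrison formula and $B\preceq I$ give
$$\Psi_k=\operatorname{tr}(BN)+\frac{a^\top NBNa}{1-a^\top Na}\le\operatorname{tr}(BN)+20\operatorname{tr}(BN^2)\le\Psi_{k-1}.\qquad∎$$

### A.4 Proof of the upper bounds in Theorem 1

By Lemma 2, it suffices to bound $\min\{1,\operatorname{snr}_T(S)\}$.

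**Step 1: the bounds with $\sqrt{k(k+d)}$.** These are trivial for $k>n/2$. Otherwise, run Algorithm 1 with first family $(z_i)$, and put $S=S_k$. The matrix $\sum_{i\in S}z_iz_i^\top$ has norm at most $20(k+d)$ and rank at most $\min\{k,d\}$. By (2),
$$(n-k)\|E_S\|_F\le k\sqrt d+20(k+d)\sqrt{\min\{k,d\}}\lesssim\sqrt{dk(k+d)}.$$
Since $\frac1n\sum_iz_iz_i^\top=I$, equation (3) gives
$$(n-k)\|g_S(w)\|\le\Big(20(k+d)\sum_{i\in S}l(w;v_i)\Big)^{1/2}+k\sqrt{L(w;D_0)}.\tag{9}$$

If $T$ is known, take as second family the scalars $\big(\frac1{TL_0}\sum_{t<T}l(\hat w_t;v_i)\big)^{1/2}$, with $\tau_2=1$. Their second moment is at most $1$ by Lemma 3. Lemma 4 yields
$$\frac1T\sum_{t<T}\sum_{i\in S}l(\hat w_t;v_i)\le40kL_0.$$
Hence $(n-k)\operatorname{snr}_T(S)\lesssim\sqrt{k(k+d)(d+R^2)}$.

With the default second family, Lemmas 3 and 4 yield $\sum_{i\in S}l(\hat w_t;v_i)\le40(k+9J^2)L_0$ for every $t$. This adds a term of order $RJ\sqrt{k+d}$. Since $J^2\lesssim d$, that term is $O(R\sqrt{kd}+RJ\sqrt d)$, as required.

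**Step 2: the bounds with $\lambda$.** Define
$$u_i=\big(z_i,\ r_i(w_0)/\sqrt{L_0},\ 1\big)\in\mathbb R^{d+2},\qquad W=\frac1n\sum_iu_iu_i^\top,\qquad\Delta(S)=\sum_{i\in S}u_iu_i^\top-kW.$$
Then $\|u_i\|^2\le\lambda+1$. Also $W\preceq3I$, because its three diagonal blocks are each at most the identity.

For $w=\hat w_t$, the triangle inequality for residual vectors and Lemma 3 give $\|A^{1/2}(w-w_0)\|\le2\sqrt{L_0}$. Thus $r_i(w)=\langle u_i,\omega\rangle$ for a vector $\omega$ with $\|\omega\|^2\le5L_0$.

If $|S|=k$, then $-(n-k)E_S$ is the leading block of $\Delta(S)$, and $(n-k)g_S(w)$ is the leading block of $\Delta(S)\omega$. Therefore
$$\sup_T\operatorname{snr}_T(S)\le\frac{(\sqrt d+\sqrt5R)\,\|\Delta(S)\|}{n-k}.\tag{10}$$

We first ignore the size constraint.

- Fact 1 with Bernoulli$(k/n)$ variables gives a set with $\|\Delta\|\le4\sqrt{3k(\lambda+1)}$.
- Apply Fact 2 to the matrices $u_iu_i^\top/(\lambda+1)$ in Frobenius norm, with $\chi_i^0=2k/n-1$, and take the set $\{i:\chi_i=1\}$. For each unit vector $\theta$, the variable $\theta^\top\Delta\theta$ is subgaussian with parameter $O(\lambda)$. A union bound over a $1/4$-net of the sphere, of size at most $9^{d+2}$, gives a set with $\|\Delta\|\lesssim\lambda\sqrt d$.

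So some $S'$ has $\|\Delta(S')\|\le G:=C\min\{\sqrt{k\lambda},\lambda\sqrt d\}$, where $C\ge1$ is universal.

If $G>n-k$, the claimed bound with $G$ is trivial. If $G>k$, then $kd\le\min\{k\lambda,\max\{k^2,d^2\}\}\le G^2$, so Step 1 already gives the claim. Assume therefore that $G\le\min\{k,n-k\}$. This forces $k\ge\lambda$, and hence $G\ge\lambda\ge d$.

It remains to correct the size. The last diagonal entry of $\Delta(S')$ shows that $j:=\big||S'|-k\big|\le G$. If $|S'|\ge k$, put $P=S'$ and $m=k$. Otherwise put $P=[n]\setminus S'$ and $m=n-k$. In both cases
$$|P|=m+j\ge2j,\qquad\sum_{i\in P}u_iu_i^\top\preceq(3m+G)I\preceq4|P|I.$$
Apply Lemma 4 to $(u_i/2)_{i\in P}$. It gives $j$ indices in $P$ whose matrices $u_iu_i^\top$ have a sum of norm at most $80(j+d+2)\lesssim G$. Remove them from $S'$ in the first case, and add them in the second. The resulting set has size $k$ and $\|\Delta(S)\|\lesssim G$. Now apply (10). ∎

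## B Proofs for Section 5

### B.1 Proof of Lemma 5

In the coordinates of Lemma 2, couple the two laws as $\xi$ and $\mu+\Sigma^{1/2}\xi$, with $\xi\sim N(0,I)$. Their mean squared distance is $\|\mu\|^2+\|\Sigma^{1/2}-I\|_F^2\lesssim\operatorname{snr}_T(S)^2$.

Since $h\nu(h)\le1$ on $[0,1]$, we have $\gamma^2\sigma^2A\nu(H)\preceq\frac12\gamma\sigma^2I$. Hence $\mathbb E\|A^{1/2}(w_T^S-w_T)\|^2\lesssim\gamma\sigma^2\operatorname{snr}_T(S)^2$. Minkowski's inequality for the residual vectors gives the claim. ∎

### B.2 Proof of Lemma 6

Write $a=\operatorname{snr}_T(S)$. In the same coordinates, the log-likelihood ratio is
$$Z=\tfrac12\big[\xi^\top(\Sigma^{-1}-I)\xi-2\mu^\top\Sigma^{-1}\xi+\mu^\top\Sigma^{-1}\mu+\log\det\Sigma\big].$$
Under $N(0,I)$ its mean is $O(a^2)$, because $0\le x^{-1}-1+\log x\lesssim(x-1)^2$ on $[1/2,2]$. Its variance is $\frac12\|\Sigma^{-1}-I\|_F^2+\|\Sigma^{-1}\mu\|^2\lesssim a^2$.

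Gaussian hypercontractivity gives $\|Z\|_{L^p}\le(p-1)\|Z\|_{L^2}$ for quadratic polynomials and $p\ge2$. Markov's inequality with $p=2+\log(1/\delta)$ then gives $\Pr[Z>Cap]\le\delta$, which proves the claim. Whitening the other law yields the same bounds on the parameters, and hence the reverse inequality. ∎

### B.3 Proof of Theorem 2

We use the shifting method of Feldman et al. (2018) and Altschuler and Talwar (2022). The additional ingredient is (11), in which the curvature absorbs the change of gradient.

**Selection.** Put $r_i(w)=-\frac12\phi_i'(\langle w,x_i\rangle)$. Nonnegativity and smoothness give $r_i(w)^2\le l(w;v_i)$, and (3) still holds. Run Algorithm 1 on $(z_i)$ and on the scalars $\big(\sum_{t<T}\mathbb El(w_t;v_i)/(T-t)\big)^{1/2}$, normalized to have second moment $1$ unless they all vanish.

Then (9) holds. Also $\|E_S\|\le20(k+d)/(n-k)\le1/3$, so $A_S\succeq\frac23A$. With $Q_t=\sum_{i\in S}l(w_t;v_i)+kL(w_t;D_0)$, we obtain
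$$\|g_S(w_t)\|^2\lesssim\frac{(k+d)Q_t}{n^2},\qquad\sum_{t<T}\frac{\mathbb EQ_t}{T-t}\lesssim k\bar L\log(2T).$$

**Coupling.** Couple the batches by replacing each sampled index in $S$ with an independent uniform index outside $S$. Let $F_t$ and $F_t'$ be the two batch losses. Starting from $w_0'=w_0$, define
$$e_t=w_t'-w_t,\qquad\tilde e_t=e_t-\gamma\big(\nabla F_t'(w_t')-\nabla F_t(w_t)\big),$$
$$w_{t+1}'=w_t'-\gamma\big(\nabla F_t'(w_t')+\eta_t\big)-\frac{\tilde e_t}{T-t}.$$
Then $e_{t+1}=(1-\frac1{T-t})\tilde e_t$, so $w_T'=w_T$.

The process $w'$ is the algorithm on $D_S$ with each noise vector shifted by a function of the batches and the earlier noise. The chain rule and data processing give
$$\mathrm{KL}(w_T\,\|\,w_T^S)\le\frac1{2\gamma^2\sigma^2}\sum_{t<T}\frac{\mathbb E\|\tilde e_t\|^2}{(T-t)^2}=\frac1{2\gamma^2\sigma^2}\sum_{t<T}\frac{\mathbb E\|\tilde e_t\|^2-\mathbb E\|e_t\|^2}{T-t}.$$
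The equality follows by substituting the formula for $e_{t+1}$ and using $e_0=0$.

**One step.** Condition on the past, and write $\tilde e_t=e_t-\hat He_t-Y$, where
$$\hat He_t=\gamma\big(\nabla F_t'(w_t')-\nabla F_t'(w_t)\big),\qquad Y=\gamma\big(\nabla F_t'(w_t)-\nabla F_t(w_t)\big).$$
Here $\hat H$ is the batch average of matrices $\gamma c_ix_ix_i^\top$ with $c_i\in[2\kappa,2]$. Thus $0\preceq\hat H\preceq\frac12I$ and $\mathbb E\hat H\succeq\gamma\kappa A$. Consequently,
$$\|\tilde e_t\|^2-\|e_t\|^2\le-e_t^\top\hat He_t-2\langle Y,e_t\rangle+2\|Y\|^2.$$

Since $\mathbb EY=2\gamma A^{1/2}g_S(w_t)$, completing the square bounds the expectation of the first two terms by $4\gamma\|g_S(w_t)\|^2/\kappa$. The $B$ draws are independent, each is replaced with probability $k/n$, and $\|\nabla l(w;v_i)\|^2\le l(w;v_i)/\gamma$. Hence
$$\mathbb E\|Y\|^2\le\gamma\|g_S(w_t)\|^2+\frac{4\gamma Q_t}{Bn}.$$
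Removing the conditioning, we obtain
$$\mathbb E\|\tilde e_t\|^2-\mathbb E\|e_t\|^2\le C\gamma\Big(\frac{k+d}{\kappa n^2}+\frac1{Bn}\Big)\mathbb EQ_t.\tag{11}$$
Sum with weights $1/(T-t)$ and apply Pinsker's inequality. ∎

## C Proofs for Section 6: the lower bounds in Theorem 1

### C.1 Reductions

A dataset can be padded with zero coordinates, so we may decrease $d$. Replacing $d$ by $\min\{d,\lfloor\lambda/80\rfloor\}\ge d/160$ changes the rates only by constants. If then $d>n$, replace $d$ by $n$, where already $\mathcal E_1\ge1$. Thus we assume $\lambda\ge80d$ and $d\le n$.

Define
$$\mathsf a_S=\frac{\big\||S|A-\sum_{i\in S}x_ix_i^\top\big\|_F}{\|A\|},\qquad\mathsf b_S=\frac{\big\||S|b-\sum_{i\in S}y_ix_i\big\|}{\sqrt{\|A\|L_0}}.$$
These quantities and the leverages are unchanged when the features or the labels are multiplied by a positive constant. We use two scalings.

- For $R>0$, scale so that $2\gamma\|A\|=1$ and $L_0=R^2\gamma\sigma^2$. Lemma 1 gives $d_S=\sqrt2R\,\mathsf b_S/(n-k)$. Hence $\operatorname{Adv}_1(S)\gtrsim\min\{1,R\,\mathsf b_S/(n-k)\}$.
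- Set the labels to zero and multiply the features by a small constant. As $T\to\infty$, $\nu(h)^{-1}\to h(2-h)$ on $[0,1]$. If the constant then tends to zero, $\nu(H_S)^{-1}\nu(H)-I$ tends to $A_SA^{-1}-I$, which has the same eigenvalues as $E_S$. We have $\|E_S\|_F\ge\mathsf a_S/(n-k)$, and there are finitely many sets $S$. By Fact 3, one scaling and one $T$ give $\operatorname{Adv}_T(S)\gtrsim\min\{1,\mathsf a_S/(n-k)\}$ for all $S$ of size $k$.

For $k\le n/2$, the lower bound in (4) therefore follows from a dataset with leverage at most $\lambda$ and
$$\mathsf a_S\gtrsim\Gamma_k\sqrt d,\qquad\mathsf b_S\gtrsim\Gamma_k\qquad\text{whenever }|S|=k.\tag{12}$$

For $k>n/2$, put $m=n-k$. Both $\mathsf a_S$ and $\mathsf b_S$ are invariant under complementation. The dataset built for $m$ thus gives the lower bound $\min\{1,\Gamma_m\sqrt{d+R^2}/m\}$, up to a constant. If $m\ge\lambda d$, then $\Gamma_m=\Gamma_k=\lambda\sqrt d$. If $m<\lambda d$, then $\Gamma_m\sqrt d\ge m$ and the minimum equals $1$. So it suffices to prove (12) for $k\le n/2$.

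### C.2 Datasets I and II

**Dataset I.** Let $k\le d/8$. The type frequencies $\pi_a$ lie in $[1/(2d),2/d]$, so the leverages are at most $2d+1$. Let $s_a$ count the deleted points of type $a$. Then $\|s\|\ge\sqrt k$, while $\|k\pi\|\le k\sqrt{2/d}\le\sqrt k/2$.

The numerators of $\mathsf a_S$ and $\mathsf b_S$ both equal $\|k\pi-s\|\ge\sqrt k/2$. Since $\|A\|\le2/d$, $L_0=1$ and $\Gamma_k\le\sqrt{2kd}$, we obtain (12).

**Dataset II.** Let $k>d/8$. Replacing $d$ by $\min\{d,k\}$ costs a constant, so assume $k\ge d$. We have
$$K\le qM\le2K,\qquad d/2\le gq\le d,\qquad M/4\le p\le M.$$

The types occupy at most $gq^2r\le dqMn/k$ positions. If $K=1$, this is at most $n$ because $qM=1$. If $K\ge2$, then $K\le40k/\lambda$, and it is at most $80dn/\lambda\le n$. So the dataset is well defined.

On each block, $A=\frac pk\big((q+2)I+\mathbf 1\mathbf 1^\top\big)$, with eigenvalues in $[pq/k,4pq/k]$. Also $L_0=gqp/k$. The leverages are therefore at most $5k/(pq)\le20k/K\le\lambda$.

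Let $s_{aa'}$ count the deleted copies of each type, so that $|p-s_{aa'}|\ge1/4$. Within a block, the off-diagonal entries of $kA-\sum_{i\in S}x_ix_i^\top$ are $p-s_{aa'}$. If $q=1$, its diagonal entries are $4(p-s_{aa})$. In either case its squared Frobenius norm is at least $gq^2/32$.

The $gq$ relevant coordinates of $kb-\sum_{i\in S}y_ix_i$ are $2(p-s_{aa})$, so its squared norm is at least $gq/4$. It follows that
$$\mathsf a_S\gtrsim\frac{k\sqrt d}{M\sqrt q},\qquad\mathsf b_S\gtrsim\frac k{M\sqrt q}.$$

Finally, $k/(M\sqrt q)\ge k\sqrt q/(2K)$. This equals $k/2$ if $K=1$. It is $\gtrsim\sqrt{k\lambda}$ if $2\le K\le d$, and $\gtrsim\lambda\sqrt d$ if $K>d$. In every case it is $\gtrsim\Gamma_k$. This proves (12), and hence the lower bound in (4).

### C.3 Dataset III

The left side of (5) is at least the left side of (4). It remains to bound it below by a constant times $\min\{1,\mathcal E_2\}$.

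Since $\Gamma_k\ge\min\{\sqrt{kd},d^{3/2}\}$, we have $\mathcal E_2\lesssim\mathcal E_1$ if $d$ is bounded or $k\ge\log^2d$. So assume that $d$ exceeds a large constant, $k<\log^2d$ and $R>0$.

**The dataset is admissible.** The matrix $U$ is orthogonal. Its rows have norm $1$ by the identity $\sum_{l=0}^{d-1}\csc^2(x+\pi l/d)=d^2\csc^2(dx)$. For distinct rows, use
$$\csc x\,\csc y=\frac{\cot y-\cot x}{\sin(x-y)}.$$
The difference $x-y$ is constant along the inner product, and the two cotangent sums cancel by periodicity.

It follows that $H=\Lambda$ and $L_0=R^2\gamma\sigma^2$. Since $n/(2d)\le n_a\le2n/d$, every leverage is at most $2n/n_a\le4d$.

**Change of coordinates.** Fix $S$. Let $\Theta$ be the diagonal matrix of the deleted fractions of the types. If some fraction equals $1$, then $A_S$ is singular. Along its kernel, the variance of $w_T^S$ diverges while that of $w_T$ stays bounded, so $\sup_T\operatorname{Adv}_T(S)=1$. Assume from now on that $\Theta\prec I$.

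In the coordinates $\xi=u-\Lambda^{1/2}w/(\beta\sqrt{2\gamma})$,
$$L(w;D_S)=\beta^2\xi^\top G\xi,\qquad G=\frac n{n-k}U^\top(I-\Theta)U\succ0.$$
The mean of the deleted run is $\bar\xi_t=(I-\Lambda G)^tu$. The original run corresponds to $G=I$, and its covariance is
$$\frac{\gamma\sigma^2}{2\beta^2}\Lambda\nu(\Lambda)\preceq\frac d{R^2}I.\tag{13}$$

**The mean at stage $j$.** Fix $1\le j<d$. Let $P$ project on the coordinates $l>j$, and put $u^j=(I-P)u$. Take $T=\lceil\varepsilon^{-2(d-j)-1}\rceil$ and let $\varepsilon\to0$. Then $Th_l\to0$ for $l\le j$, and $Th_l\to\infty$ for $l>j$.

For small $\varepsilon$, the matrix $Z=G^{1/2}\Lambda G^{1/2}$ satisfies $0\prec Z\preceq I$. Since $G^{1/2}\bar\xi_t=(I-Z)^tG^{1/2}u$, the means are bounded uniformly in $t$ and $\varepsilon$. Coordinate $l$ moves by $O(h_l)$ per step, so $(I-P)\bar\xi_T\to u^j$. Moreover,
$$\|\Lambda^{1/2}G\bar\xi_T\|^2=\|Z^{1/2}(I-Z)^TG^{1/2}u\|^2\le u^\top Gu/T,$$
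so $PG\bar\xi_T\to0$. Together these limits give
$$PU^\top(I-\Theta)U\,P\bar\xi_T\to PU^\top f,\qquad\text{where }f=\Theta Uu^j.$$
The matrix on the left has norm at most $1$. For the original run, the projection of the mean by $P$ tends to $0$. The two means are therefore at distance at least $\|PU^\top f\|-o(1)$.

**Choice of the stage.** Let $F$ be the set of types met by $S$. Then $|F|\le k$, the vector $f$ is supported on $F$, and $\Theta_{aa}\ge d/(2n)$ for $a\in F$. Orthogonality and Cauchy–Schwarz give
$$\|PU^\top f\|^2\ge\|f\|^2\Big(1-\sum_{a\in F}\sum_{l\le j}U_{al}^2\Big).\tag{14}$$
Whenever $m=a-l+\frac12\in(0,d)$, we have
$$\frac1{\pi\min\{m,d-m\}}\le U_{al}\le\frac1{2\min\{m,d-m\}}.$$

*Case 1: $F\subset[d^{1/4},d-d^{1/4}]$.* Put $a_0=\min F$, $W=\lfloor d^{1/8}\rfloor$ and $j=a_0-W$. For $a\in F$ and $l\le j$, we have $m\in[W,d-W]$. The double sum in (14) is thus $O(k/W)$, which is at most $1/2$ for large $d$. Also
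$$(Uu^j)_{a_0}\ge\sum_{l=1}^j\frac1{\pi(a_0-l+\frac12)}\ge\frac1\pi\log\frac{a_0+\frac12}{W+\frac12}\gtrsim\log d.$$
Hence $\|PU^\top f\|\gtrsim(d/n)\log d$.

*Case 2: some $a_0\in F$ lies outside that interval.* Take $j=1$. Then $(Uu^1)_{a_0}=\sqrt d\,U_{a_01}\gtrsim d^{1/4}$. Some $a\le k+1$ is not in $F$, so the bracket in (14) is at least $U_{a1}^2\gtrsim k^{-2}$. Hence $\|PU^\top f\|\gtrsim(d/n)d^{1/4}/k\gtrsim(d/n)\log d$.

There are finitely many sets $S$, so one sufficiently small $\varepsilon$ serves all of them. For each $S$, there is then a time at which the means differ by $\gtrsim(d/n)\log d$. By (13) and Fact 3,
$$\sup_T\operatorname{Adv}_T(S)\gtrsim\min\Big\{1,\frac{R\sqrt d\log d}n\Big\}.$$
Since $k\le n/2$ here, the right side is $\gtrsim\min\{1,\mathcal E_2\}$. This completes the proof of Theorem 1. ∎
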